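# A Polynomial-Time Approximation Scheme for Trimmed ML Estimation of Constrained Normal Mixtures in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix the dimension, the HDBT constant, and $\varepsilon>0$. We show that the trimmed log-likelihood of a normal mixture on $n$ observations can be maximized globally, up to an error $\varepsilon n$, in time polynomial in $n$. The numbers of components and of discarded observations are part of the input, and neither is exceeded. The only assumption on the data is that the constrained likelihood is bounded. The resulting estimator is affine equivariant. It retains the known breakdown guarantee for the covariance matrices and, under a slightly stronger separation condition, that for the means. The method also gives a $(1+\varepsilon)$-approximation for trimmed $k$-means in fixed dimension without extra centers or extra outliers. If the dimension is part of the input, the approximation problem for the likelihood is NP-hard.

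AMS (2020) *subject classification.* Primary 62H30; Secondary 62F35, 68W25.

*Keywords and phrases.* Normal mixtures, HDBT constraints, trimmed likelihood, MTLE, global optimization, approximation scheme, trimmed $k$-means.

## 1 Introduction

**1.1. History, background, and outline.** The likelihood of a heteroscedastic normal mixture is unbounded, and its local maxima are sensitive to outliers. Constraints between the covariance matrices remove the first defect, Hathaway (1985), and trimming addresses the second, Neykov et al. (2007). Gallegos and Ritter (2009) combine the two. Their maximum trimmed likelihood estimator, MTLE, fits $g$ components to the best $r$ of $n$ observations in $\mathbb R^d$ under the HDBT constraints
$$V_j\succeq cV_\ell,\qquad j,\ell\in1..g,\tag{1.1}$$
where $0<c\le1$. They prove that it exists and that it resists gross outliers.

These theorems concern the global maximum. The EMT algorithm of that paper is a local search, and the number of restarts it needs is unknown. The authors close by asking whether a more efficient tool exists. We study the worst-case form of this question: can a solution with nearly maximal likelihood always be found in polynomial time?

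The main obstacle is the number of components, since searching the parameter space takes time exponential in $g$. Coresets, see Lucic et al. (2018) and Feldman et al. (2019), reduce the number of observations but leave this search. In unbounded dimension, even spherical mixtures are NP-hard to fit, Tosh and Dasgupta (2018).

More is known about the $k$-means criterion, which has no mixing rates, covariance matrices, or overlap. In fixed dimension it has polynomial-time approximation schemes, Cohen-Addad et al. (2019) and Friggstad et al. (2019b). Trimming, as in Cuesta-Albertos et al. (1997), causes a further difficulty. The scheme of Friggstad et al. (2019a) uses $(1+\varepsilon)k$ centers, and that of Cohen-Addad et al. (2021) discards $1+O(\varepsilon)$ times the permitted number of points. Krishnaswamy et al. (2018) respect both numbers but obtain only a constant factor. Such relaxations are serious for the MTLE. One more component, or one more discarded point, can change its likelihood by an arbitrary amount.

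Our main result, Theorem 4.3, needs no relaxation. For fixed $d$, $c$, and $\varepsilon$, a deterministic polynomial-time algorithm comes within $\varepsilon n$ of the supremum of the trimmed log-likelihood whenever this is finite. The degree of the polynomial depends on $d$ alone, and $g$ and $r$ are arbitrary. To our knowledge this is new even for the untrimmed, homoscedastic likelihood. Corollary 3.5 gives the corresponding result for trimmed $k$-means. Corollary 4.4 concerns the robustness of the computed estimate, and Proposition 4.5 shows that the dimension has to be restricted unless P = NP.

We borrow three ideas. Dynamic programming on a randomly shifted hierarchy of cubes comes from Arora et al. (1998). Cohen-Addad et al. (2021) move badly cut points to reference centers and close some centers in order to open others. Our reference centers are built from radii of the kind introduced by Mettu and Plaxton (2003).

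The new step is in Section 3. We attach to a solution two thresholds, the cost of giving up a component and the cost of retaining one more observation. The damage done by the hierarchy can be paid for at these rates, except at clusters that are tight and isolated. These can be recognized from the data without knowing which of them the solution uses.

Sections 2 and 3 treat covariance matrices from a prescribed finite set. Section 4 reduces the general problem to this case.

**1.2. General notation.** The data set $D=(x_1,\dots,x_n)$ may contain repetitions, and subsets are counted with multiplicity. A *solution* $(R,\theta)$ consists of an $r$-element subset $R\subseteq D$ and parameters $\theta=(\mathbf u,\mathbf m,\mathbf V)$ of a mixture with at most $g$ components. Splitting a component into identical copies makes the number exactly $g$. The trimmed log-likelihood and the posterior weights are
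$$L(R,\theta)=\sum_{x\in R}\ln\sum_ju_j\mathrm N_{m_j,V_j}(x),\qquad w_j(x)=\frac{u_j\mathrm N_{m_j,V_j}(x)}{\sum_\ell u_\ell\mathrm N_{m_\ell,V_\ell}(x)}.$$
A solution is *feasible* if it satisfies (1.1), and $L^*$ is the supremum of $L$ over feasible solutions. The pooled SSP matrix of a partition $\mathcal R$ is $W_{\mathcal R}$; classes may be empty.

By Lemma A.1, $L^*<\infty$ if and only if no $r$ observations lie on $g$ parallel hyperplanes. This holds under the standard assumptions of Gallegos and Ritter (2009), namely general position and $r\ge gd+1$. It implies $g<r$.

Running times count arithmetic operations, comparisons, roundings, and evaluations of elementary functions. We use the log-sum inequality in the form
$$\sum_zs_z\ln\frac{H_z}{s_z}\le s\ln\frac{\sum_zH_z}{s},\qquad s=\sum_zs_z.\tag{1.2}$$

## 2 Plans and Their Optimization

**2.1. The normalized problem.** In Sections 2 and 3 we fix $\kappa\ge1$, $0<\varepsilon\le1/2$, and a finite, nonempty set $\mathcal T$ of covariance matrices with eigenvalues in $[1/\kappa,\kappa]$. Let $g,r\in1..n$. A *competitor* is a solution with all $V_j\in\mathcal T$ and
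$$\sum_{x\in R}\sum_jw_j(x)|x-m_j|^2\le\kappa n.\tag{2.1}$$
We seek a solution that is almost as good as every competitor. Write $\mathrm N_{m,V}(x)=\nu e^{-q_V(x-m)}$, where $\nu=(\kappa/2\pi)^{d/2}$ and
$$q_V(y)=\tfrac12y^{\rm T}V^{-1}y+\tfrac12\ln\det\kappa V\ge0.$$

For $K\ge2$ put
$$\gamma=\frac{\varepsilon}{4\kappa dK},\qquad K'=\frac{2K}\gamma,\qquad\Lambda=\Big(3+\frac{\sqrt{2\pi\kappa/\varepsilon}}{\gamma}\Big)^d,\qquad\omega=\frac{2\kappa}{\varepsilon K^2}.$$
Since $\Lambda$ is a polynomial in $K$, we can fix $K$ so large that
$$\omega\le1,\qquad\omega\big(3+\ln(\Lambda/\omega)\big)\le\varepsilon.\tag{2.2}$$
Let $\Phi=(1+2d+2\kappa/\gamma^2)n$.

The letter $C$ denotes computable constants that depend only on $d,\kappa,\varepsilon$, and $|\mathcal T|$. Later we choose a small number $\xi>0$ and then a large integer $b$, both as functions of these four quantities. The constants $C$ do not depend on these two choices. Constants hidden in $O(\cdot)$ may.

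**2.2. Sites, cells, and prices.** The *site* $z\in\mathbb Z^d$ stands for the cube $\gamma(z+[0,1)^d)$. It contains $n_z$ observations, and $n_x$ is this number for the site of $x$. A *center* is a pair $o=(z,V)\in\mathbb Z^d\times\mathcal T$ and represents the density $\mathrm N_{\gamma z,V}$. For observations, sites, and centers, $\operatorname{dist}$ denotes the Euclidean distance in $\mathbb Z^d$ between their sites.

Given a *shift* $\sigma\in0..(2^{\ell_{\max}+b}-1)$, the *cells of level* $\ell\le\ell_{\max}+b$ are the cubes
$$\gamma\big((\sigma,\dots,\sigma)+2^\ell(k+[0,1)^d)\big),\qquad k\in\mathbb Z^d.$$
The cell of level $\ell$ containing the site $z$ is $Q_\ell(z)$. Cells of level at least $b$ are *blocks*, and those of level $b$ are *leaves*. Every pair of sites examined below is at distance at most $C\sqrt n$. We take for $\ell_{\max}$ the least integer with $2^{\ell_{\max}}$ above this bound.

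Put $\ell(t)=\max\{0,\lfloor\log_2(t/K')\rfloor\}$, with $\ell(0)=0$. A pair of sites at distance $t$ is *intact* if it lies in one cell of level $\ell(t)+b$, and *broken* otherwise. For a uniformly random shift,
$$P[\text{a given pair is broken}]\le\frac{\sqrt d\,t}{2^{\ell(t)+b}}\le\eta:=\frac{2\sqrt d\,K'}{2^b}.\tag{2.3}$$

For cells $Q,Q'$ let $\pi_V(Q,Q')=\sup\{q_V(x-m)\mid x\in Q,\ m\in Q'\}$. Given a set $S$ of centers, define
$$p_S(z)=\min\big\{\pi_V(Q_\ell(z),Q_\ell(z'))\ \big|\ (z',V)\in S,\ \ell\in0..\ell_{\max},\ Q_{\ell+b}(z)=Q_{\ell+b}(z')\big\},$$
with $\min\emptyset=\infty$.

**2.3. Anchors.** Let $\mu\in\{1,2,4,\dots\}$. The *height* $h_x$ of an observation is the square root of the least positive integer $k$ with $2^d3^kn_x\ge\mu$. It is nondecreasing in $\mu$, and
$$h_x^2\le1+\ln_+\frac{\mu}{2^dn_x},\qquad\ln n_x\ge\ln\mu-d-h_x^2\ln3.\tag{2.4}$$
For an occupied site $y$ define
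$$B(y,t)=\{x\in D\mid\operatorname{dist}(x,y)\le t,\ h_x\le t\},\qquad\rho(y)=\min\{t\ge0\mid t^2|B(y,t)|\ge\mu\}.$$
Since $h_x^2\le\mu$, we have $\rho\le\sqrt\mu$.

Process the occupied sites in order of nondecreasing $\rho$. If some earlier *seed* $y$ satisfies $\operatorname{dist}(z,y)\le4\rho(z)$, make the first such $y$ the seed of $z$. Otherwise $z$ becomes a seed and is its own seed. Distinct seeds then satisfy
$$\operatorname{dist}(y,y')>2\rho(y)+2\rho(y').\tag{2.5}$$
In particular, the sets $B_y=B(y,\rho(y))$ of the seeds are disjoint.

The *anchor* of a seed $y$ is a site of $B_y$ nearest to the mean of the sites of $B_y$, counted with multiplicity. We write $a(z)$ for the anchor of the seed of $z$. Observations inherit $\rho$, seed, and anchor from their sites. Thus
$$s_x:=\operatorname{dist}(x,a(x))\le5\rho(x).\tag{2.6}$$

An occupied site $z$ is *relocated* if the pair $(z,a(z))$ is broken. Its *price* is
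$$\tilde p_S(z)=\begin{cases}2p_S(a(z))+\kappa\gamma^2\operatorname{dist}(z,a(z))^2,&z\text{ relocated},\\ p_S(z),&\text{otherwise.}\end{cases}$$
We have $q_V(y+v)\le2q_V(y)+\kappa|v|^2$. Hence, if the price of $z$ is finite, there is a center $(z',V)\in S$ with
$$q_V(x-\gamma z')\le\tilde p_S(z)\quad\text{for all }x\text{ in the site }z.\tag{2.7}$$

**2.4. Plans.** Given $\mu$ and $\sigma$, a *plan* consists of

- a set $S$ of at most $g$ centers;
- a *local weight* $A_o\le2n$ for each $o\in S$, taken from $\{0\}\cup\{\varepsilon(1+\varepsilon)^i\mid i=0,1,\dots\}$;
- numbers $k_z$ of *local* and $l_z$ of *remote* observations at each occupied site, where $k_z+l_z\le n_z$, $\sum_z(k_z+l_z)=r$, and $k_z=0$ if $z$ is relocated.

Its *cost* is
$$\Psi=\sum_{o\in S}A_o-\sum_zk_z\ln\!\!\sum_{\substack{o=(z',V)\in S\\Q_b(z')=Q_b(z)}}\!\!A_oe^{-\pi_V(z,z')}+\sum_zl_z\big(1+\tilde p_S(z)-\ln l_z\big).\tag{2.8}$$
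Terms with coefficient zero are omitted.

**2.5 LEMMA.** *A plan of finite cost $\Psi$ yields a solution with covariance matrices in $\mathcal T$ and*
$$L\ge r\ln(\nu/r)+r-\Psi.$$
*Each of its means is within distance $O(\sqrt n)$ of a retained observation.*

PROOF. Set to zero the local weights in leaves without local observations. This does not increase the cost. Retain $k_z+l_z$ observations of each site $z$. If $l_z>0$, add $l_z$ to the weight of the center in (2.7). Delete the centers of weight zero.

Let $A$ be the total weight and $F(x)$ the weighted sum of the functions $e^{-q_V(x-\gamma z')}$ over the centers. By (2.7) and (2.8), $A-\sum_{x\in R}\ln F(x)\le\Psi$. The mixture density $\nu F/A$ therefore has
$$L\ge r\ln\nu+A-r\ln A-\Psi,$$
and $A-r\ln A\ge r-r\ln r$. Every remaining center shares a block with a retained observation or with the anchor of one. This gives the last claim. ∎

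**2.6 LEMMA.** *A plan of minimal cost over all shifts and all $\mu\le2\Phi$ can be found in $O(n^{a_0})$ operations, where $a_0$ is an absolute constant.*

PROOF. There are $O(\sqrt n\ln 2n)$ pairs $(\mu,\sigma)$. Fix one and compute the anchors. Attach each occupied site to its own leaf or, if it is relocated, to the leaf of its anchor.

A block of level $\ell+b$ has $2^{bd}$ *subcells* of level $\ell$. The numbers $\pi_V(Q,Q')$ for subcells of a common block depend only on $V$, the level, and the relative position. Together with $\infty$ they form a set $\Pi$ of size $O(\ln2n)$. A *state* of the block consists of

- its *signature*, the set of pairs $(Q,V)$ such that the subcell $Q$ contains a center with matrix $V$;
- for each subcell $Q$, a value $p(Q)\in\Pi$, representing the minimum in the definition of $p_S$ over the levels above $\ell$;
- an upper bound $k\le g$ on the number of centers in the block;
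- the number $s\le r$ of retained observations attached to it.

Every fixed power of $\ln2n$ is $O(n)$, so a block has $O(n^3)$ states. For each state we compute the least contribution to (2.8) of the block's centers and attached sites.

For a block without attached sites, the value is $0$ if $s=0$ and $k$ is at least the size of the signature. Otherwise it is $\infty$. For any other block, first replace $p(Q)$ with the minimum of $p(Q)$ and all $\pi_V(Q,Q')$ with $(Q',V)$ in the signature.

In a leaf, the updated values are the numbers $p_S(z)$, and the signature lists the centers, of which there must be at most $k$. Enumerate the $O(n)$ choices of local weights. The attached sites then interact only through the total $s$. They are combined one at a time by minimizing over all ways of splitting this total.

In a larger block, each subcell of a child inherits the updated value of the subcell containing it. Enumerate the boundedly many signatures of the $2^d$ children that induce the given signature. Combine the children one at a time, minimizing over the splittings of $k$ and $s$.

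Finally, combine the top blocks with attached sites in the same way, using $p\equiv\infty$, arbitrary signatures, and totals $g$ and $r$. Centers outside these blocks are of no use. Induction on the level proves correctness. Only $O(n\ln2n)$ blocks have attached sites, and each table takes a number of operations bounded by a polynomial of absolute degree. ∎

## 3 Existence of a Good Plan

**3.1. Two reserves.** Fix a competitor $(R^*,\theta^*)$ with parameters $u_j,m_j,V_j$. Let $\mathcal O$ be the set of centers (site of $m_j$, $V_j$). Assign every observation to a nearest center, breaking ties by a fixed order of $\mathcal O$, and denote the distance by $\delta_x$. Since $\delta_x\le\min_j|x-m_j|/\gamma+\sqrt d$, condition (2.1) gives
$$\sum_{x\in R^*}(1+\delta_x^2)\le\Phi.$$
Let $n_o^*$ be the number of elements of $R^*$ assigned to $o$. Let $\Delta_o$ be the distance from $o$ to the nearest other center, or $\infty$ if there is none.

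For each $\mu$ put $e_x=\max\{\delta_x,h_x\}$, and let $\lambda(\mu)$ be the least $\lambda\in\{1,2,4,\dots\}$ such that
$$\#\{x\notin R^*\mid e_x^2\le2\lambda\}\ge\lfloor\Phi/\lambda\rfloor.$$
This function is nondecreasing in $\mu$. Define
$$N(\mu)=\#\big\{o\in\mathcal O\ \big|\ n_o^*\min\{1+\Delta_o^2,\lambda(\mu)\}\le2500\mu\big\}.$$
From now on, $\mu$ is the least element of $\{1,2,4,\dots\}$ with $N(2\mu)\ge\lfloor\Phi/\mu\rfloor$, and $\lambda=\lambda(\mu)$. Both numbers are at most $2\Phi$. We can therefore select

- a set $Y\subseteq D\setminus R^*$ of $\lfloor\Phi/\lambda\rfloor$ observations with $e_x^2\le2\lambda$;
- a set $\mathcal C\subseteq\mathcal O$ of $\lfloor\Phi/\mu\rfloor$ centers with
$$n_o^*\min\{1+\Delta_o^2,\lambda\}\le5000\mu.\tag{3.1}$$

These are the two reserves. Either may be empty. Minimality of $\lambda$ and $\mu$ gives the opposite estimates
$$\#\{x\notin R^*\mid e_x^2\le\lambda\}\le2\Phi/\lambda,\qquad N(\mu)\le2\Phi/\mu.\tag{3.2}$$
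For $\lambda=1$ or $\mu=1$, the respective estimate follows from $g\le n\le\Phi$.

Let $P=R^*\cup\{x\mid e_x^2\le\lambda\}$ and let $P_o$ be the part of $P$ assigned to $o$. Put $\Phi_o=\sum_{x\in P_o}(1+\delta_x^2)$. By (3.2),
$$\sum_o\Phi_o\le4\Phi.\tag{3.3}$$
Call $o$ *isolated* if it is not counted by $N(\mu)$, does not belong to $\mathcal C$, and has $\Phi_o\le\mu/36$. By (3.2) and (3.3), at most $147\Phi/\mu$ centers are not isolated.

Call $x\in R^*$ *protected* if $n_x>\mu$ or $\delta_x+5\rho(x)\le\sqrt\lambda$.

The anchors depend on the competitor only through $\mu$. The next lemma shows that they nevertheless describe it well.

**3.2 LEMMA.** *(a) To each isolated center $o$ belongs an anchor $a_o$ with $\operatorname{dist}(a_o,o)\le\sqrt\mu$ whose unique nearest center is $o$. The protected observations have at most $C\Phi/\mu$ anchors other than these.*

*(b) $\sum_{x\in P}s_x^2\le C\Phi$.*

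*(c) At most $C\Phi/\lambda$ elements of $R^*$ are unprotected.*

PROOF. We proceed in several steps.

(i) *A bound on the radii.* By (2.4) and $\ln_+t\le t$,
$$e_x^2\le1+\delta_x^2+\frac{\mu e^{-\delta_x^2}}{2^dn_x}.$$
Since $\sum_{z\in\mathbb Z^d}e^{-|z|^2}\le2^d$, we obtain $\sum_{x\in P_o}e_x^2\le\Phi_o+\mu$. If $P_o\ne\emptyset$, at least half of its elements therefore satisfy
$$e_x\le\tau_o:=\sqrt{2(\Phi_o+\mu)/|P_o|}.$$
For every $x\in P_o$, these elements lie in $B(x,\delta_x+\tau_o)$. Hence
$$\rho(x)\le\delta_x+\tau_o,\qquad x\in P_o.\tag{3.4}$$
Summation gives
$$\sum_{o\text{ not isolated}}\ \sum_{x\in P_o}\rho(x)^2\le\sum_{o\text{ not isolated}}(6\Phi_o+4\mu)\le C\Phi.\tag{3.5}$$

(ii) *Isolated centers.* Let $o$ be isolated, $t=\sqrt{\mu/|P_o|}$, and $v=\sqrt{\Phi_o/|P_o|}$. Since $|P_o|\ge n_o^*>0$, the definition implies
$$1\le v\le t/6,\qquad\tau_o\le2t,\qquad\Delta_o>49t,\qquad\sqrt\lambda>50t.$$
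Take any $x\in P_o$ with $\delta_x\le t$; there is one because $v\le t$. Let $y$ be its seed. By (3.4), $\rho(y)\le\rho(x)\le3t$ and $\operatorname{dist}(x,y)\le12t$. All elements of $B_y$ are thus within $16t$ of $o$ and have height at most $3t$. It follows that $B_y\subseteq P_o$.

From $\rho(y)^2|B_y|\ge\mu$ we now get $\rho(y)\ge t$ and $|B_y|\ge|P_o|/9$. So the mean square distance of $B_y$ from $o$ is at most $9v^2$. The mean of $B_y$ is then within $3v$ of $o$, and the anchor of $y$ is within $3v$ of that mean. Calling this anchor $a_o$, we have
$$\operatorname{dist}(a_o,o)\le6v\le t,\qquad\operatorname{dist}(y,o)\le\rho(y)+t\le2\rho(y).$$
By (2.5), only one seed can satisfy $\operatorname{dist}(y,o)\le2\rho(y)$. Hence $y$ and $a_o$ do not depend on the choice of $x$. Moreover, $o$ is the unique center nearest to $a_o$.

(iii) *Proof of (b).* Let $o$ be isolated and $x\in P_o$. If $\delta_x\le t$, then $s_x\le\delta_x+6v$ by (ii). Otherwise $s_x\le5(\delta_x+2t)\le15\delta_x$. Thus $\sum_{P_o}s_x^2\le C\Phi_o$. The other centers are covered by (2.6) and (3.5).

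(iv) *Proof of (c).* An unprotected observation has $\delta_x+5\rho(x)>\sqrt\lambda$. By (3.3) and (3.5), at most $C\Phi/\lambda$ such observations belong to centers that are not isolated. For an isolated center, the inequality implies $6\delta_x+10t>\sqrt\lambda$ and hence $\delta_x>2\sqrt\lambda/15$. Now apply (3.3).

(v) *The count in (a).* At most $n/\mu$ sites have $n_z>\mu$. Let $y$ be the seed of any other protected observation $x$. The elements of $B_y$ are within $\delta_x+5\rho(x)\le\sqrt\lambda$ of a center and have height at most $\rho(x)\le\sqrt\lambda$. So $B_y\subseteq P$.

If no center is within $2\rho(y)$ of $y$, then $\sum_{x'\in B_y}\delta_{x'}^2\ge\rho(y)^2|B_y|\ge\mu$. By disjointness and (3.3), there are at most $4\Phi/\mu$ such seeds. Otherwise some center $o$ is within $2\rho(y)$ of $y$, and it determines $y$ by (2.5). Either $o$ is one of the centers that are not isolated, or the anchor of $y$ is $a_o$. ∎

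We next specify the centers that matter to an observation. Put $q(x)=\min_jq_{V_j}(x-m_j)$. For $x\in R^*$, let $J(x)\subseteq\mathcal O$ consist of the center to which $x$ is assigned, the center of one component attaining $q(x)$, and all centers within distance $K'$ of $x$. For $x\in Y$, let $J(x)$ consist of the assigned center alone. Then $|J(x)|\le C$. By the eigenvalue bounds, all members of $J(x)$ are within $C(1+\delta_x)$ of $x$.

**3.3 PROPOSITION.** *Let $\xi$ be sufficiently small and then $b$ sufficiently large. There are a shift, a set $S$ of at most $g$ centers, and sets $X^-\subseteq X\subseteq R^*$ and $X^+\subseteq Y$ with $|X^+|=|X^-|$, such that the following hold.*

*(a) If $x\in R^*\setminus X$, then its site is not relocated, $J(x)\subseteq S$, and $(x,o)$ is intact for all $o\in J(x)$.*

*(b) $|X|\le C\xi n$ and $|X^-|\le C\xi\Phi/\lambda$. No site contains more than $5000\mu$ elements of $X^-$.*

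*(c) The prices of the observations in $(X\setminus X^-)\cup X^+$ sum to at most $C\xi n$.*

PROOF. We modify $\mathcal O$ at random.

(i) *Closing centers.* Join each center to one nearest other center. A graph with out-degree at most one is 3-colorable. So there is $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge|\mathcal C|/3$ that contains the chosen neighbor of none of its members. Close a uniformly random subset of $\lfloor\xi|\mathcal C'|\rfloor$ centers of $\mathcal C'$. Each center is closed with probability at most $\xi$, and no isolated center is closed.

If $o$ is closed and $1+\Delta_o^2>\lambda$, *drop* the elements of $R^*$ assigned to it. By (3.1), there are at most $5000\mu/\lambda$ of them for each such center, and at most $C\xi\Phi/\lambda$ in all.

For $x\in R^*$ assigned to $o$, put $\bar\delta_x=\delta_x+\Delta_o$ if $o\in\mathcal C'$ and $1+\Delta_o^2\le\lambda$, and put $\bar\delta_x=\delta_x$ otherwise. These numbers are not random. Every element of $R^*$ that has not been dropped has a surviving center within $\bar\delta_x$. By (3.1) and Lemma 3.2(b),
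$$\sum_{x\in R^*}(1+s_x^2+\bar\delta_x^2)\le C\Phi.\tag{3.6}$$

(ii) *Moving and opening centers.* Draw the shift uniformly and independently of (i). If $o$ is isolated and $(o,a_o)$ is broken, move $o$ to the site $a_o$.

Now let $a$ be an anchor, different from all $a_o$, of a protected observation not dropped in (i). Let $o(a)$ be a surviving center that was nearest to $a$ before the moves. If $(a,o(a))$ is broken or $o(a)$ has been moved, open a new center at $a$ with any matrix from $\mathcal T$. Let $S$ be the resulting set of centers. Conditioning on (i) and using (2.3) and Lemma 3.2(a), we find that the number $Z$ of new centers satisfies
$$\mathrm EZ\le C\eta\Phi/\mu.\tag{3.7}$$

(iii) *Every protected $x$ not dropped in (i) has price at most $C(1+s_x^2+\bar\delta_x^2)$.* Put $a=a(x)$. There is $f\in S$ such that $(a,f)$ is intact and $\operatorname{dist}(a,f)\le s_x+\bar\delta_x$. Indeed, if $a=a_o$, take $o$ in its final position and recall that $o$ was the center nearest to $a$. Otherwise take $o(a)$ or the center opened at $a$.

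If the site of $x$ is relocated, Lemma A.2(c) bounds $p_S(a)$ and the claim follows. If not, $(x,a)$ is intact as well. Since cells are nested, $x$ and $f$ then share a cell of level $\ell(s_x+\bar\delta_x)+b$. Lemma A.2(c) again gives the claim.

(iv) *Disturbed observations.* Call $x\in R^*\cup Y$ *disturbed* if its site is relocated, or if some $o\in J(x)$ is closed, is moved, or forms a broken pair with $x$. For $\eta\le\xi$ this has probability at most $C\xi$.

Let $X$ be the set of disturbed elements of $R^*$. Let $X^-$ consist of the observations dropped in (i), all of which are disturbed, and the unprotected elements of $X$. Unprotected observations have $n_x\le\mu$, and observations at the same site are assigned to the same center. So the last claim of (b) holds.

By Lemma 3.2(c), step (iii), and (3.6),
$$\mathrm E|X|\le C\xi n,\qquad\mathrm E|X^-|\le C\xi\Phi/\lambda,\qquad\mathrm E\sum_{x\in X\setminus X^-}\tilde p_S(x)\le C\xi n.$$
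By Markov's inequality, each of these three quantities exceeds ten times its bound with probability at most $1/10$. If $\xi$ is small, more than half of $Y$ is disturbed with probability at most $1/10$. If $b$ is large, (3.7) shows that $Z>\xi\Phi/(6\mu)$ with probability at most $1/10$. Fix an outcome in which none of these five events occurs.

(v) *The reserves suffice.* If $Z=0$, then $|S|\le g$. If $Z\ge1$, then $\Phi/\mu\ge6/\xi$, so $|\mathcal C|\ge\Phi/(2\mu)$ and $\xi|\mathcal C'|\ge Z$. As $Z$ is an integer, at least $Z$ centers were closed. Again $|S|\le g$.

If $X^-$ is empty, let $X^+$ be empty. Otherwise, for small $\xi$, we have $1\le|X^-|\le\Phi/(4\lambda)$ and hence $|Y|/2\ge|X^-|$. Choose for $X^+$ any $|X^-|$ undisturbed elements of $Y$. By Lemma A.2(c), each has price at most $C\lambda$. Their prices sum to at most $C\xi n$. ∎

It remains to account for the mixing rates. This is the purpose of the heights: they ensure that exchanging $X^-$ for $X^+$ does not trade observations in dense regions for observations in much sparser ones.

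**3.4 THEOREM.** *(Prescribed covariance matrices.) Fix $d,\kappa,\mathcal T$, and $\varepsilon>0$. There is a deterministic algorithm using $O(n^{a_0})$ operations, $a_0$ an absolute constant, with the following property. For all data and all $g,r\in1..n$ for which a competitor exists, it returns a solution with covariance matrices in $\mathcal T$ and*
$$L(R,\theta)\ge L(R^*,\theta^*)-\varepsilon n\quad\text{for every competitor }(R^*,\theta^*).$$

PROOF. The algorithm applies Lemma 2.5 to the plan found in Lemma 2.6, and reports failure if its cost is infinite. Given a competitor, put
$$F^*(x)=\sum_jru_je^{-q_{V_j}(x-m_j)},\qquad\Psi^*=r-\sum_{x\in R^*}\ln F^*(x).$$
Then $L(R^*,\theta^*)=r\ln(\nu/r)+r-\Psi^*$. It suffices to find a plan with $\Psi\le\Psi^*+C_0\varepsilon n$, where $C_0$ depends only on $d$ and $\kappa$, and then to rescale $\varepsilon$.

(i) *The plan.* Use the shift and the sets of Proposition 3.3. Call $x\in R^*$ *central* if the components with $|x-m_j|>K$ have total posterior weight at most $\varepsilon$. By (2.1), at most $\omega n/2$ elements of $R^*$ are not central. Let $U$ be the union of these with $X$. For small $\xi$ we have $|U|\le\omega n$.

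Make the observations in $R^*\setminus U$ local and those in $U'=(U\setminus X^-)\cup X^+$ remote. Exactly $r$ observations are retained. Give each $o\in S\cap\mathcal O$ the sum of the numbers $ru_j$ of its components, rounded up to an admissible local weight. Give the other centers weight zero. Then
$$\sum_oA_o\le(1+\varepsilon)r+\varepsilon g\le r+2\varepsilon n.\tag{3.8}$$

(ii) *Local observations.* Let $x$ be local. By Lemma A.2(a) and Proposition 3.3(a), the centers of all components with $|x-m_j|\le K$ belong to $S$ and lie in the leaf of $x$. So $x$ contributes to (2.8) at most
$$-\ln F^*(x)+\varepsilon-\ln(1-\varepsilon)\le-\ln F^*(x)+3\varepsilon.\tag{3.9}$$

(iii) *Remote observations.* By Lemma A.2(b), each $x\in U\setminus X$ has price at most $(1+\varepsilon)q(x)+1$. With Proposition 3.3(c),
$$\sum_{x\in U'}\tilde p_S(x)\le(1+\varepsilon)\sum_{x\in U}q(x)+|U|+C\xi n.\tag{3.10}$$

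Put $H_z=\sum_jru_j\sup_{x\text{ in }z}e^{-\varepsilon q_{V_j}(x-m_j)}$. We have $q_V(y)\ge|y|^2/(2\kappa)$. Comparison with a Gaussian integral in each coordinate therefore gives $\sum_zH_z\le\Lambda n$. Also $F^*(x)\le e^{-(1-\varepsilon)q(x)}H_z$ for $x$ in the site $z$. If $l_z^*$ is the number of elements of $U$ in $z$, then (1.2) yields
$$-\sum_{x\in U}\ln F^*(x)\ge(1-\varepsilon)\sum_{x\in U}q(x)-\sum_zl_z^*\ln l_z^*-|U|\ln\frac{\Lambda n}{|U|}.\tag{3.11}$$

(iv) *The exchange.* Let $l_z^\pm$ count $X^\pm$ in the site $z$, and let $m=|X^-|$. Then $l_z=l_z^*-l_z^-+l_z^+$. For $s,t\ge0$,
$$0\le(s+t)\ln(s+t)-s\ln s-t\ln t\le s+t.$$
Hence
$$\sum_zl_z^*\ln l_z^*-\sum_zl_z\ln l_z\le|U|+\sum_zl_z^-\ln l_z^--\sum_zl_z^+\ln l_z^+.$$
The first sum on the right is at most $m\ln(5000\mu)$ by Proposition 3.3(b). Elements of $Y$ have $h_x^2\le2\lambda$, so (1.2) and (2.4) give
$$\sum_zl_z^+\ln l_z^+\ge\sum_zl_z^+\ln n_z-m\ln\frac nm\ge m(\ln\mu-d-3\lambda)-m\ln\frac nm.$$
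The terms $m\ln\mu$ cancel. Since $m\le m\lambda\le C\xi n$, we obtain
$$\sum_zl_z^*\ln l_z^*-\sum_zl_z\ln l_z\le|U|+C\xi n+m\ln\frac nm.\tag{3.12}$$

(v) *Conclusion.* The function $G(s)=s(3+\ln(\Lambda n/s))$ increases on $[0,n]$, and $G(\omega n)\le\varepsilon n$ by (2.2). Moreover $m\le|U|=|U'|\le\omega n$. Adding (3.8)–(3.12) gives
$$\Psi-\Psi^*\le5\varepsilon n+2\varepsilon\sum_{x\in R^*}q(x)+C\xi n+2G(\omega n).$$
By (2.1), $\sum_{R^*}q(x)\le(\kappa^2/2+d\ln\kappa)n$. Choosing $\xi$ with $C\xi\le\varepsilon$ completes the proof. ∎

**3.5 COROLLARY.** *(Trimmed $k$-means.) Fix $d$ and $\varepsilon>0$. For all data and all $g,r\in1..n$, one can find $g$ points $m_j$ and an $r$-element subset $R$ for which*
$$\sum_{x\in R}\min_j|x-m_j|^2$$
*is at most $1+\varepsilon$ times its minimum. The number of operations is $O(n^{a_1})$ with an absolute constant $a_1$.*

PROOF. Let $\varepsilon\le1/2$ and let $\Omega$ be the minimum. The case $\Omega=0$ is solved by the $g$ most frequent data points. Otherwise let $t$ be the largest distance within a cluster of an optimal solution, so that $t^2/2\le\Omega\le nt^2$. Choose an integer $N>n$ with $N=O(n^2)$ and $n(1+\ln2N)\le\varepsilon N$. By trying $O(n^2\ln2n)$ scalings and keeping the best result, we may assume $N\le\Omega\le4N$.

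Add $N$ copies of a point at distance more than $8\sqrt N$ from $D$. Apply Theorem 3.4 with $g+1$ components, $r+N$ retained observations, $\mathcal T=\{I_d\}$, and $\kappa=6$. We omit the factors $(2\pi)^{-d/2}$ from the likelihood. By the entropy inequality, every solution satisfies
$$\sum_{x\in R}\min_j|x-m_j|^2\le\sum_{x\in R}\sum_jw_j(x)|x-m_j|^2\le-2L.$$

Give each optimal center the mixing rate $1/(n+N)$ and put the remaining mass at the added point. This solution has $-2L\le\Omega+2n(1+\ln2N)\le\Omega+2\varepsilon N$, so it is a competitor. The output therefore has sum of squares at most $\Omega+6\varepsilon N\le(1+6\varepsilon)\Omega\le16N$.

The output retains at least one added copy and at least $r$ original observations. A mean nearest to the copy is nearest to no retained original observation. Remove this mean, keep $r$ of the retained original observations, and rescale $\varepsilon$. ∎

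## 4 The HDBT-Constrained MTLE

We now let the covariance matrices range over all tuples satisfying (1.1), and we assume $L^*<\infty$. In this section $C$ depends only on $d$ and $c$. Write $|y|_V^2=y^{\rm T}V^{-1}y$.

**4.1 LEMMA.** *A feasible solution with $L\ge L^*-n$ satisfies*
$$\sum_{x\in R}\sum_jw_j(x)|x-m_j|_{V_j}^2\le6dn.$$

PROOF. Doubling all covariance matrices preserves (1.1). It multiplies the density at $x$ by
$$2^{-d/2}\sum_jw_j(x)\exp\big(\tfrac14|x-m_j|_{V_j}^2\big).$$
The log-likelihood can grow by at most $n$. By Jensen's inequality, the sum in question is at most $4n+2rd\ln2$. ∎

**4.2 LEMMA.** *One can list $O(n^{a_2d^3})$ affine coordinate systems, $a_2$ an absolute constant, with the following property. For every feasible solution with $L\ge L^*-1$, the eigenvalues of $V_1$ lie in $[4/9,4]$ in one of them. The listed coordinates of the data are invariant under nonsingular affine maps of $D$.*

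PROOF. Partition $R$ according to the smallest value of $|x-m_j|_{V_j}$. By Lemma 4.1 and (1.1), every difference $e$ of two points in the same class has $|e|_{V_1}^2\le24dn/c$. These differences span $\mathbb R^d$ because $L^*<\infty$. Choose $d$ of them as the columns of a matrix $E$ with maximal $|\det E|$, and put $A=E^{-1}V_1E^{-\rm T}$. Then
$$\operatorname{tr}A^{-1}\le24d^2n/c.$$

By Cramer's rule, each such difference $e$ has $\|E^{-1}e\|_\infty\le1$. Consider the mixture with equal mixing rates, common covariance matrix $EE^{\rm T}$, and one point of each nonempty class as its means. It shows that
$$L^*\ge-r\ln g-\tfrac r2\ln\det2\pi EE^{\rm T}-\tfrac{rd}2.$$
On the other hand, $L^*-1\le L\le-\frac r2\ln\det2\pi cV_1$. Hence $\det A\le Cg^2$, and the eigenvalues of $A$ lie in $[1/(Cn),Cn^{d+1}]$.

Round the entries of $A^{1/2}$ to multiples of $1/\lceil2d\sqrt{Cn}\rceil$. The result is a symmetric matrix $B=A^{1/2}(I_d+\Delta)$ with $\|\Delta\|\le1/2$. In the coordinates $(EB)^{-1}(x-x_1)$, the matrix $V_1$ becomes $(I_d+\Delta)^{-1}(I_d+\Delta)^{-\rm T}$. Its eigenvalues lie in $[4/9,4]$.

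There are at most $n^{2d}$ choices of $E$ and $O(n^{d(d+1)(d+2)/4})$ choices of $B$. List all nonsingular ones, ordered by the indices of the observations and the entries of $B$. An affine map of the data leaves $E^{-1}(x_i-x_1)$ unchanged. ∎

**4.3 THEOREM.** *(Approximation scheme for the normal MTLE.) Fix $d\ge1$, $0<c\le1$, and $\varepsilon>0$. There is a deterministic, affine equivariant algorithm with the following property. Given $D$, $g$, and $r$ with $L^*<\infty$, it returns an $r$-element subset $R$ and a $g$-component normal mixture that satisfies (1.1) and*
$$L(R,\theta)\ge L^*-\varepsilon n.$$
*It uses at most $C(d,c,\varepsilon)\,n^{ad^3}$ operations, where $a$ is an absolute constant. This bound is uniform in $g$, $r$, and the data.*

PROOF. Let $\varepsilon\le1/2$. Take a feasible solution with $L\ge L^*-\varepsilon$ and pass to the coordinates given by Lemma 4.2. There the eigenvalues of all $V_j$ lie in $[4c/9,4/c]$.

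For small $\tau>0$ put $V_j'=(1-\tau)V_j+\tau V_1$. Then
$$V_j'-cV_\ell'\succeq\tfrac49\tau(1-c)I_d.$$
If $c<1$, rounding the entries to a sufficiently fine rational grid therefore preserves (1.1). If $c=1$, the matrices are equal and remain so after rounding. We obtain matrices $V_j''$ that satisfy (1.1) and $\|V_j''-V_j\|\le C\tau$. They belong to a finite set $\mathcal N$, depending only on $d,c,\tau$, of matrices with eigenvalues in $[c/3,5/c]$.

By Jensen's inequality, the change in log-likelihood is at least
$$\sum_{x\in R}\sum_jw_j(x)\ln\frac{\mathrm N_{m_j,V_j''}(x)}{\mathrm N_{m_j,V_j}(x)}\ge-C\tau\sum_{x\in R}\sum_jw_j(x)\big(1+|x-m_j|_{V_j}^2\big).$$
By Lemma 4.1, this is at least $-\varepsilon n$ for a suitable $\tau=\tau(d,c,\varepsilon)$. The rounded solution is feasible and within $2\varepsilon n\le n$ of the supremum. So Lemma 4.1 applies to it as well, with its own posterior weights. It is thus a competitor for $\kappa=30d/c$ and $\mathcal T=\{V_j''\mid j\in1..g\}$.

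The algorithm runs Theorem 3.4 in every listed coordinate system and for every nonempty $\mathcal T\subseteq\mathcal N$ whose members satisfy (1.1) pairwise. It transforms the outputs back and returns the first one of largest likelihood. All outputs are feasible, and one has $L\ge L^*-3\varepsilon n$. Now rescale $\varepsilon$.

An affine map of $D$ leaves the inputs of all runs unchanged and adds the same constant to all log-likelihoods. This proves equivariance. ∎

For rational data, the running time is also polynomial in the bit length of the input. With rational choices of the constants, the coordinates, sites, squared radii, and anchors are computed exactly. Logarithms and exponentials of the data enter only the costs and the final comparison, where an error of order $\varepsilon$ per observation is harmless.

We next show that the computed estimate is robust. As in Gallegos and Ritter (2009), the data set and its modifications are assumed to be in general position.

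**4.4 COROLLARY.** *(a) Let $2r\ge n+g(d+1)$. If at most $n-r+g-1$ observations are replaced, the covariance matrices returned in Theorem 4.3 remain in a compact set of positive-definite matrices.*

*(b) Let $g\ge2$, let $q_0$ be an integer with $\max\{2r-n,gd+1\}\le q_0<r$, and let $0<c'<ce^{-\varepsilon n/(dr)}$. Suppose that $D$ has a partition $\mathcal P$ in $g$ classes such that*
$$\det W_{\mathcal Q}\ge g^2(c')^{-2d}\det W_{\mathcal P\cap R'}\tag{4.1}$$
*whenever $T\subseteq R'\subseteq D$, $q_0\le|T|<r=|R'|$, and $\mathcal Q$ is a partition of $T$ in $g-1$ classes. Then the returned means remain bounded if at most $r-q_0$ observations are replaced.*

Part (a) is the guarantee that Gallegos and Ritter (2009), Theorem 3.2(a), prove for the exact maximizer. Condition (4.1) follows from the hypothesis of their Lemma 4.1 with $c'$ in place of $c$. They derive that hypothesis from their separation property. The proof below adapts their arguments.

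PROOF. Let $(R,\theta)$ be the output for the modified data and let $T$ be the set of original observations in $R$. In both parts $|T|\ge gd+1$. Hence one class of the partition $\mathcal R$ of Lemma A.1(a) contains $d+1$ original points. It follows that $W_{\mathcal R}\succeq k_DI_d$ with $k_D>0$ depending only on $D$.

In both parts at least $r-g+1$ original observations remain. Apply Lemma A.1(b) to a class of $r-g+1$ of them together with $g-1$ singletons. This bounds $L^*$, and hence $L$, from below independently of the replacements. The first inequality in Lemma A.1(a) now confines each $V_j$ to a compact set. This proves (a), and the same conclusion holds in (b).

In (b), at least $r$ original observations remain. Extend $T$ to an $r$-element set $R'$ of them. Lemma A.1 and $L\ge L^*-\varepsilon n$ give
$$\det W_{\mathcal R}\le g^2c^{-2d}e^{2\varepsilon n/r}\det W_{\mathcal P\cap R'}.\tag{4.2}$$
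Together with $W_{\mathcal R}\succeq k_DI_d$, this bounds the diameters of all classes.

If $R$ contained a sufficiently distant replacement, its class would contain no original point. Then $|T|<r$, and $\mathcal R$ would induce a partition $\mathcal Q$ of $T$ in $g-1$ classes with $W_{\mathcal Q}\preceq W_{\mathcal R}$. In that case (4.1) contradicts (4.2). So $R$ remains bounded. By Lemma 2.5, each mean is within Mahalanobis distance $O(\sqrt n)$ of a point of $R$, and the covariance matrices are bounded. ∎

Finally, a reduction of a familiar type shows why the dimension is fixed.

**4.5 PROPOSITION.** *Fix $0<c\le1$ and $\varepsilon>0$. If $d$ is part of the input, it is NP-hard to approximate $L^*$ to within $\varepsilon n$, even for $g=2$, $r=n$, and rational data with $L^*<\infty$.*

PROOF. Let positive integers $k_1,\dots,k_d$ with sum $s$ be an instance of the NP-complete problem PARTITION, which asks for a subset with sum $s/2$. Let $e_i$ be the unit vectors, $p=2(k_1,\dots,k_d)/s$, and $0<\tau<1/2$. Take the $n=3d+2$ points $0,\ p,\ e_i,\ \tau e_i,\ 2\tau e_i$. Let $\Delta$ be the least value of $\det W_{\mathcal R}$ over their partitions in two classes.

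A linear form that is constant on both classes vanishes on every $e_i$, since two of $0,\tau e_i,2\tau e_i$ share a class. So $\Delta>0$. By Lemma A.1, $L^*/n$ differs from $-\frac12\ln\Delta$ by at most a polynomial in $d$.

Suppose that a nonzero linear form takes only two values on $0,e_1,\dots,e_d,p$. After scaling, its coefficients are $0$ or $1$ and its value at $p$ is $1$. Such a form exists exactly if the instance is solvable. If it is not solvable, these $d+2$ points alone have a nonsingular pooled SSP matrix for every partition. Then $-\ln\Delta$ is at most a polynomial in the length of the instance, independently of $\tau$.

If it is solvable, partition by the value of the form and put the points $\tau e_i,2\tau e_i$ in the class of $0$. One eigenvalue of $W_{\mathcal R}$ is then at most $4n\tau^2$, and all are at most $4n$. So $\Delta\le\tau^2(4n)^d$. A number $\tau$ of polynomial bit length separates the two cases by more than $2\varepsilon n$ in $L^*$. ∎

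**4.6. Summary and Discussion.** In fixed dimension and for a fixed HDBT constant, neither many components nor exact trimming prevents near-global maximization of the normal mixture likelihood in polynomial time. Gallegos and Ritter showed that the HDBT constraints give existence and robustness. Theorem 4.3 shows a third use of them: a single affine map brings all components to a common scale, and this map can be found in a list of polynomial length.

The result is one of computational complexity. The constant $C(d,c,\varepsilon)$ is very large, and the algorithm as stated is not a practical substitute for EMT. For fixed $\varepsilon$, an error of $\varepsilon n$ is also too coarse to transfer asymptotic efficiency or to resolve differences of the size of the BIC penalty. We have not determined the best dependence of the running time on $\varepsilon$, $c$, or $d$.

## A Appendix

The first lemma is a version for hard partitions of estimates in Gallegos and Ritter (2009), Lemma 2.12 and the proof of Lemma 4.1. Put $c_{d,r}=-\frac{dr}2(1+\ln2\pi)$ and $\ln0=-\infty$.

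**A.1 LEMMA.** *(a) For every feasible solution there is a partition $\mathcal R$ of $R$ in $g$ classes such that, for all $j$,*
$$L\le-\tfrac r2\ln\det2\pi cV_j-\tfrac c2\operatorname{tr}V_j^{-1}W_{\mathcal R}\le c_{d,r}-dr\ln c-\tfrac r2\ln\det(W_{\mathcal R}/r).$$

*(b) For every partition $\mathcal R$ of $r$ observations in $g$ classes,*
$$L^*\ge c_{d,r}-r\ln g-\tfrac r2\ln\det(W_{\mathcal R}/r).$$

PROOF. (a) Assign each $x$ to a component of largest density at $x$. This density bounds the mixture density. The first inequality follows from $V_\ell\succeq cV_j$, $V_\ell^{-1}\succeq cV_j^{-1}$, and Steiner's formula. The second follows by maximizing over $V_j$. If $W_{\mathcal R}$ is nonsingular, the maximum is at $cW_{\mathcal R}/r$.

(b) Use the class means, equal mixing rates, and the common covariance matrix $W_{\mathcal R}/r+tI_d$. Let $t\downarrow0$. ∎

**A.2 LEMMA.** *In the setting of Section 2, let $x,m\in\mathbb R^d$ have sites $z,z'$ at distance $t$, and let $V\in\mathcal T$.*

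*(a) If $|x-m|\le K$, then $t\le K'$ and $\pi_V(z,z')\le q_V(x-m)+\varepsilon$.*

*(b) For $\ell=\ell(t)$, $\pi_V(Q_\ell(z),Q_\ell(z'))\le(1+\varepsilon)q_V(x-m)+1$.*

*(c) For all $\ell$, $\pi_V(Q_\ell(z),Q_\ell(z'))\le C(1+t^2+4^\ell)$. Moreover, $2^{\ell(s)}\le1+s$ for all $s\ge0$.*

PROOF. Put $y=x-m$, so that $\big||y|/\gamma-t\big|\le\sqrt d$. A difference of points of the two cells has the form $y+v$ with $|v|\le2\sqrt d\,\gamma2^\ell$. This and the definition of $\ell(s)$ give (c).

In (a), $t\le K/\gamma+\sqrt d\le K'$ and
$$q_V(y+v)-q_V(y)\le\kappa(2\sqrt d\,K\gamma+2d\gamma^2)\le\varepsilon.$$

In (b), $\gamma2^\ell\le2\gamma+|y|/K'$. Hence $|v|^2\le32d\gamma^2+8d|y|^2/K'^2$. Insert this and $|y|^2\le2\kappa q_V(y)$ in
$$q_V(y+v)\le\big(1+\tfrac\varepsilon2\big)q_V(y)+\tfrac{3\kappa}{2\varepsilon}|v|^2.$$
By the definitions of $\gamma$ and $K'$, the last term is at most $1+\frac\varepsilon2q_V(y)$. ∎
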